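# Crossing Points Determine the Minimax Regret of Binary Decisions in Convex and Sign-Restricted Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary action should be taken when the conditional probability $p(x)$ of a good outcome exceeds a cutoff $c(x)$ set by the utility function. We determine how well this can be done from $n$ independent observations, in the worst case over the covariate distribution, when $p$ lies in a given model and the benchmark is an arbitrary, possibly misspecified, class of rules. Let $D(\gamma)$ be the largest number of points at which the model can fall on either side of the cutoff by a margin $\gamma$ in every pattern, and at which the rules can take every pattern. For every convex model, and every model that restricts only the sign of $p-c$, minimax regret is of the same order as the solution of $D(\gamma)=n\gamma^2$. There are no logarithmic factors. The lower bound requires cutoffs bounded away from zero and one and stakes bounded away from zero. The upper bound holds for all models and all bounded utility functions. Its proof shows that any family of partially specified sign patterns of VC dimension $d$ on $N$ points can be completed with values in $[-1,1]$ so that its Rademacher complexity is $O(\sqrt{dN})$.

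## 1 Introduction

A lender considering an application does not need to know the probability of repayment. It needs to know whether that probability is above the level at which the loan breaks even. Elliott and Lieli (2013) build their approach to binary prediction on this observation. They allow the break-even level to vary with the covariates and stress that only the points where the conditional probability crosses it matter. They then extend the maximum score method of Manski (1985) to a maximum utility (MU) estimator, which chooses a rule from a class that may be misspecified.

How much is gained by having to learn only the crossing points? The answer is known at two extremes. If nothing is assumed about the conditional probability and the goal is to match the best rule in a class of VC dimension $d$, the best attainable regret is of order $\sqrt{d/n}$. Maximizing sample utility attains it (Devroye and Lugosi (1995), Kitagawa and Tetenov (2018); see Su (2021) for model selection). If instead the probability lies in a rich smoothness class and the goal is to match the optimal rule, Yang (1999) shows that deciding is as hard as estimating the probability. Many problems lie in between. The forecaster knows something about the probability, perhaps only its shape. The cutoff varies with the covariates, and the benchmark is a restricted class of rules.

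This paper gives a single formula for these problems. We define a crossing dimension $D(\gamma)$ from the model, the cutoff and the benchmark class. For convex models, their monotone transformations such as logit and probit, and sign-restricted models, minimax regret is of the order of the solution of $D(\gamma)=n\gamma^2$. The constants depend only on bounds on the utility function. Flexibility that does not produce crossings therefore costs nothing in the rate. We also show that for a convex model bounded away from zero and one, estimating the probability in mean absolute error is as hard, up to constants, as the decision problem with the least favorable cutoff.

The closest earlier work is in learning theory. The crossing dimension is the fat-shattering dimension of Kearns and Schapire (1994), taken at a fixed level and in the two-class form introduced by Hu and Peale (2023). Hu and Peale give upper bounds for a problem like ours by passing to partial concepts, which are sign patterns with some entries undefined. We use their reduction. Partial concepts go back to Bartlett and Long (1998) and were studied systematically by Alon et al. (2021). Tools from these papers yield our upper bound with an additional logarithmic factor, so the main work is to obtain the exact order.

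Two recent papers bear on this. Alon et al. (2026) determine how many fully specified patterns are needed to approximate a partial class. Zou (2026) obtains the optimal sample complexity of agnostic learning for partial classes, using real-valued approximations and chaining. In that problem an undefined entry counts as an error of the benchmark. That convention is not available here, because the undefined entries include all covariate values near the cutoff, and these may be most of the population. We need, and prove, a stronger statement: the undefined entries can be filled in, with every defined entry kept exactly, at no cost in the order of the Rademacher complexity.

Our results concern i.i.d. data and the worst case over covariate distributions. The universal constant we obtain is very large, and no claim is made about computing time.

Section 2 sets out the problem and the characterization. Section 3 constructs the estimator and gives its properties, including faster rates under a margin condition. Section 4 computes examples and Section 5 concludes. Proofs are in the Appendix.

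## 2 The Decision Framework and General Results

Let $X$ take values in $\mathcal X\subset\mathbb R^k$, let $Y\in\{0,1\}$, and write $p(x)=P(Y=1\mid X=x)$. A rule is a function $a:\mathcal X\to[-1,1]$. It takes the action $1$ with probability $(1+a(x))/2$ and the action $-1$ otherwise. As Elliott and Lieli show, expected utility equals, up to location and scale,

$$S(a)=E\{b(X)[Y-c(X)]a(X)\}=E\{b(X)[p(X)-c(X)]a(X)\}.$$

The cutoff $c(x)\in(0,1)$ and the stake $b(x)>0$ are known functions determined by preferences. Utility is bounded and we normalize $b\le 1$. The next condition is used only for lower bounds.

**Condition 1** *(Utility function) For some $\kappa>0$, $b(x)\ge\kappa$ and $\kappa\le c(x)\le 1-\kappa$ for all $x$.*

The forecaster has a *model* $\mathcal P$, a nonempty set of functions from $\mathcal X$ to $[0,1]$. She also has a *benchmark* $\mathcal H$, a nonempty set of rules with values in $\{-1,1\}$, which need not contain the optimal rule $\operatorname{sign}(p-c)$. From $n$ i.i.d. observations she constructs a rule $\hat a$, which need not belong to $\mathcal H$. Minimax regret is

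$$R_n=\inf_{\hat a}\ \sup_{P_X,\ p\in\mathcal P}\Big[\sup_{h\in\mathcal H}S(h)-E\,S(\hat a)\Big]_+ ,$$

where $P_X$ ranges over all distributions on $\mathcal X$. As is customary, we take $\mathcal P$ and $\mathcal H$ to be regular enough for the suprema and selections below to be measurable.

Say that $\mathcal P$ *crosses $c$ at $x_1,\dots,x_d$ with margin $\gamma$* if for every $\tau\in\{-1,1\}^d$ there is $q\in\mathcal P$ with

$$\tau_i[q(x_i)-c(x_i)]\ge\gamma,\qquad i=1,\dots,d. \tag{1}$$

The *crossing dimension* $D(\gamma)$ is the largest $d$, possibly infinite, for which this holds at some $d$ points on which $\mathcal H$ also takes all $2^d$ patterns. It is nonincreasing in $\gamma$ and zero for $\gamma>1/2$. Define

$$\rho_n=\inf\{\gamma>0:\ D(\gamma)\le n\gamma^2\}.$$

A model may promise that $p$ is never close to the cutoff, and then even many crossings are easy to learn. For the lower bound we exclude promises of this kind.

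**Condition 2** *(Model) Whenever $\mathcal P$ crosses $c$ at $x_1,\dots,x_d$ with margin $\gamma$, the functions $q$ can be chosen so that (1) holds with equality.*

Condition 2 holds for every convex model, and so for the usual smoothness, monotonicity, concavity and additivity restrictions and their intersections. It holds for $p=\Lambda(\theta)$ when $\theta$ ranges over a convex class of functions and $\Lambda$ is continuous and nondecreasing (Lemma 3). It also holds for the sign-restricted models $\{p:\operatorname{sign}(p-c)\in\mathcal H_0\}$, for any class $\mathcal H_0$, since changing $q(x_i)$ to $c(x_i)+\gamma\tau_i$ does not change the sign. These are the models that are correctly specified in the sense of Elliott and Lieli.

Throughout, $K$ is a universal constant. The proof gives $K=2^{64}$, which we have not tried to reduce.

**Proposition 1** *(a) For every model, benchmark, utility function with $b\le1$ and $n\ge1$,*
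$$R_n\le 5K\rho_n .$$
*(b) Given Conditions 1 and 2,*
$$R_n\ge \kappa^2\rho_n/12 .$$

In particular, under the two conditions, regret can be driven to zero uniformly if and only if $D(\gamma)<\infty$ for every $\gamma>0$. This can happen when $p$ cannot be estimated uniformly well, or when $\mathcal H$ has infinite VC dimension.

We can now say when deciding is easier than estimating. Let $\mathcal H$ consist of all rules and let $b=1$. Let $D^*(\gamma)$ be the supremum of $D(\gamma)$ over cutoff functions, which is the fat-shattering dimension of $\mathcal P$. Define $\rho_n^*$ from $D^*$ as above, and put

$$L_n=\inf_{\hat p}\ \sup_{P_X,\ p\in\mathcal P}E\int|\hat p-p|\,dP_X .$$

**Proposition 2** *Let $\mathcal P$ be convex with values in $[\kappa,1-\kappa]$. Then, with the supremum taken over cutoffs with values in $[\kappa,1-\kappa]$,*
$$\kappa^2\rho_n^*/12\ \le\ \sup_c R_n\ \le\ 2L_n\ \le\ 16K\rho_n^* .$$
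*If $\mathcal P$ is symmetric about $c$, in the sense that $q\in\mathcal P$ implies $2c-q\in\mathcal P$, then $\rho_n=\rho_n^*$ for this cutoff.*

So in such a model there is, at each sample size, a decision maker whose problem is as hard as learning all of $p$. In a smoothness ball it is the one whose cutoff is the center of the ball, which accounts for the phenomenon found by Yang (1999). Any gain in rate must come from an asymmetry of the model around the cutoff or from a restricted benchmark.

## 3 Estimating the Decision Rule

### 3.1 The Completed Maximum Utility Estimator

Fix $\gamma>0$. A candidate probability $q\in\mathcal P$ and a rule $h\in\mathcal H$ define the partial pattern

$$f^{q,h}(x)=\begin{cases}h(x)&\text{if } h(x)[q(x)-c(x)]\ge\gamma,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

If $q$ is true, a rule that agrees with $f^{q,h}$ wherever it is nonzero does nearly as well as $h$. At the remaining points either $h$ is wrong or little is at stake. We are therefore free to fill in the zeros, and we do so to make overfitting as small as possible.

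Let $F\subset\{-1,0,1\}^N$ be nonempty. It *shatters* a set of coordinates if every pattern of $\pm1$ on that set is the restriction of some $f\in F$. Its *dimension* is the size of the largest shattered set. A *completion* assigns to each $f\in F$ a vector $g^f\in[-1,1]^N$ with $g_i^f=f_i$ whenever $f_i\ne0$. With $\sigma_1,\dots,\sigma_N$ independent fair signs, the *width* of the completion is

$$E\max_{f\in F}\sum_{i=1}^N\sigma_i g_i^f .$$

Minimizing the width is a linear program. The following bound on its value is the main technical result.

**Proposition 3** *Every $F\subset\{-1,0,1\}^N$ of dimension at most $d$ has a completion of width at most $K\sqrt{dN}$.*

When there are no zeros this is the classical bound for VC classes. It cannot be reduced to that case by finding a completion of bounded VC dimension, because Alon et al. (2021) show that none need exist. The usual chaining argument also fails, since approximations at successive scales may disagree on all the undefined entries. Our proof instead studies the dual of the linear program with an entropy argument.

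The estimator is defined as follows. Let $m=\lfloor (n+1)/2\rfloor$. To decide at a point $x$:

1. Form the pool $X_1,\dots,X_{2m-1},x$. Let $F$ be the set of patterns (2) on the pool. Its dimension is at most $D(\gamma)$.
2. Compute a completion of minimal width, and let $G=\{g^f:f\in F\}$.
3. Choose $\hat g\in G$ to maximize $\sum_{i=1}^m b(X_i)[Y_i-c(X_i)]g(X_i)$, and set $\hat a(x)=\hat g(x)$.

The width is convex in the completion, so we may average over repeated covariate values and regard each $g\in G$ as a function of the covariate. We sort the pool and break all ties by a fixed convention. Then $G$ and its ordering depend only on the unordered pool. Step 3 is the MU estimator, applied to $G$ in place of $\mathcal H$.

### 3.2 Properties of the Estimator

The first bound does not require the model to be correct.

**Proposition 4** *For every distribution of $(Y,X)$ and every $\gamma>0$,*
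$$\sup_{h\in\mathcal H}S(h)-E\,S(\hat a)\ \le\ 2\gamma+4K\sqrt{D(\gamma)/n}+2\inf_{q\in\mathcal P}E|p(X)-q(X)| .$$

A small misspecification of the model thus has a proportionately small cost.

Faster rates are possible when few covariate values are near the cutoff. Let $\mathcal H$ consist of all rules. For $\alpha,A>0$, let $R_n(\alpha,A)$ be minimax regret over the distributions with $p\in\mathcal P$ and

$$P\{|p(X)-c(X)|\le t\}\le At^\alpha\quad\text{for all }t>0. \tag{3}$$

Put $\rho_{n,\alpha}=\inf\{\gamma>0:D(\gamma)\le n\gamma^{2+\alpha}\}$. Here we lose logarithmic factors. The estimator is the one above, with the completion of Lemma 6 in step 2.

**Proposition 5** *(a) For every model, $R_n(\alpha,A)\le[16A+26\log^2(n+2)]\,\rho_{n,\alpha}^{1+\alpha}$.*

*(b) Suppose that Conditions 1 and 2 hold, that $A\ge\kappa^{-\alpha}$, and that at some point $x_0$ all members of $\mathcal P$ take one value, at distance at least $\kappa$ from $c(x_0)$. Then $R_n(\alpha,A)\ge \kappa^2 6^{-\alpha}\rho_{n,\alpha}^{1+\alpha}/12$.*

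If $D(\gamma)=d$ for small $\gamma$, the rate is $(d/n)^{(1+\alpha)/(2+\alpha)}$, as in Massart and Nédélec (2006). If $D(\gamma)\asymp\gamma^{-k/s}$, it is $n^{-(1+\alpha)s/((2+\alpha)s+k)}$, as in Audibert and Tsybakov (2007) under their weaker density assumption.

## 4 Examples

In both examples the model is convex and Condition 1 is assumed, so finding the minimax rate is a counting exercise.

First let $X$ range over a compact interval, let $\mathcal P$ consist of the nondecreasing functions, and let $c$ be continuous. Let $\mathcal H$ consist of the signs of polynomials of degree at most $d$. For $\gamma\le\kappa$, the model crosses $c$ at $x_1<\dots<x_r$ if and only if $c(x_{i+1})-c(x_i)\ge2\gamma$ for all $i$. Let $v=\max_{x\le x'}[c(x')-c(x)]$ be the largest rise of the cutoff. Then $D(\gamma)=1+\min\{d,\lfloor v/(2\gamma)\rfloor\}$, and

$$R_n\asymp\min\Big\{\sqrt{(d+1)/n},\ \ n^{-1/2}+(v/n)^{1/3}\Big\},$$

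with constants depending only on $\kappa$. With a flat or falling cutoff, monotonicity gives the rate $n^{-1/2}$ however flexible the benchmark is. With a rising cutoff, such as the second one in the simulations of Elliott and Lieli, monotonicity does not limit the number of crossings. Against a flexible benchmark the rate is then $n^{-1/3}$, the same as for estimating $p$.

Next let $\mathcal X=[0,1]^k$ with $k\ge2$ and $c=1/2$. Let $\mathcal P$ consist of the functions with $|p(x)-p(x')|\le\|x-x'\|^s$, where $0<s\le1$. Let $\mathcal H$ consist of the rules that are nondecreasing in every covariate. We do not assume that the optimal rule is one of them.

For $\gamma\le 1/2$, the model crosses the cutoff exactly on the sets whose points are at least $(2\gamma)^{1/s}$ apart. The benchmark takes all patterns exactly on the sets of pairwise incomparable points. Projection along the main diagonal preserves distances between incomparable points up to a constant factor, and a grid on a hyperplane orthogonal to that diagonal is pairwise incomparable. Hence $D(\gamma)\asymp\gamma^{-(k-1)/s}$.

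**Table 1: Order of minimax regret**

| Model | All rules | Monotone rules | Linear rules |
|---|---|---|---|
| Unrestricted | $1$ | $1$ | $n^{-1/2}$ |
| Hölder of order $s$ | $n^{-s/(2s+k)}$ | $n^{-s/(2s+k-1)}$ | $n^{-1/2}$ |

Note: Columns give the benchmark. The cutoff is $1/2$, and $k\ge2$ and $s\le1$ are fixed.

Monotonicity of the benchmark alone gives no uniform guarantee. Combined with smoothness, it removes one dimension from the problem. The attainable rate is thus better than the rate available from either piece of information separately.

## 5 Conclusion

The view that only crossing points matter for binary prediction has an exact statistical form. For convex and sign-restricted models, i.i.d. data and nondegenerate utility, the crossing dimension determines worst-case regret up to constants, whatever the benchmark. The rate is attained by maximizing sample utility, after the class of rules has been simplified wherever the model says that this is harmless. It remains open to characterize regret for a fixed covariate distribution, or for models that violate Condition 2.

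## 6 Appendix: Proofs

Logarithms are natural. We write $\mathrm{Ent}$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Besides standard concentration and information inequalities we use the following facts.

* *Contraction.* If each $\varphi_i$ is 1-Lipschitz and $G$ is bounded, then $E\sup_{g\in G}\sum\sigma_i\varphi_i(g_i)\le E\sup_{g\in G}\sum\sigma_ig_i$ (Shalev-Shwartz and Ben-David (2014), Lemma 26.9).
* *Change of measure.* $E_P\varphi\le \mathrm{KL}(P\|Q)+\log E_Qe^{\varphi}$.
* *Orientation.* Take a set of $\pm1$ patterns of VC dimension at most $d$, and join patterns that differ in one coordinate. The edges can be directed so that every out-degree is at most $d$ (Haussler, Littlestone and Warmuth (1994)).

For $T\subset[N]=\{1,\dots,N\}$, let $W(T)$ be the minimal width of a completion of the restriction of $F$ to $T$. A *signed point* is a pair $(i,\tau)\in[N]\times\{-1,1\}$. Lemmas 1 and 2 assume that, for some $u\ge1$,

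$$W([N])=\sqrt{uN},\qquad W(T)\le\sqrt{u|T|}\quad\text{for all }T\subset[N]. \tag{4}$$

**Lemma 1** *Under (4) there are a distribution $Q$ on $F$ and, for each $f$ in its support, a distribution $\mu_f$ on $\{(i,f_i):f_i\neq0\}$, with the following property. Let $Q'\ll Q$, draw $f$ from $Q'$, and draw $(J,\tau)$ from $\mu_f$. Put $\varepsilon(Q')=\{2[\mathrm{KL}(Q'\|Q)+3]/u\}^{1/2}$. Then for all $T\subset[N]$ and $a\in\{-1,1\}^N$,*

$$P(J\in T)\le2\sqrt{|T|/N}\,[1+\varepsilon(Q')],\tag{5}$$

$$P(a_J=\tau)\le \tfrac12+\varepsilon(Q').\tag{6}$$

**Proof** Write $W=W([N])$. Relax the constraints on a completion to $g^f\in\mathbb R^N$ and $f_ig_i^f\ge1$ whenever $f_i\ne0$. Truncation to $[-1,1]$ turns any such family into a completion and, by contraction, does not increase its width. Hence $W$ is the value of the linear program

$$\min\ 2^{-N}\sum_\sigma t_\sigma\quad\text{subject to}\quad t_\sigma\ge\langle\sigma,g^f\rangle\ \ \text{for all }\sigma,f,\qquad f_ig_i^f\ge1\ \ \text{if }f_i\ne0 .$$

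Let $\pi(\sigma,f)\ge0$ and $\lambda_{f,i}\ge0$ be optimal multipliers for the two sets of constraints, with $\lambda_{f,i}=0$ if $f_i=0$. By strong duality,

$$\sum_f\pi(\sigma,f)=2^{-N},\qquad \sum_\sigma\pi(\sigma,f)\sigma_i=\lambda_{f,i}f_i,\qquad\sum_{f,i}\lambda_{f,i}=W .$$

Thus $\pi$ is a joint distribution of $(\sigma,f)$ under which $\sigma$ is uniform. The vector $z(f)=E_\pi[\sigma\mid f]$ satisfies $z_i=f_i|z_i|$, and in particular vanishes where $f$ does. Its norm $w(f)=\sum_i|z_i(f)|$ has mean $W$.

For each $T$, take an optimal completion $g^{T,f}$ on $T$ and let $Z_T=\max_f\sum_{i\in T}\sigma_ig_i^{T,f}$. Then

$$\sum_{i\in T}|z_i(f)|=\sum_{i\in T}z_i(f)g_i^{T,f}\le E_\pi[Z_T\mid f].\tag{7}$$

Changing one sign changes $Z_T$ by at most 2. By the bounded differences inequality, $\log Ee^{\lambda(Z_T-W(T))}\le\lambda^2|T|/2$ for all $\lambda$, and so $\operatorname{var}Z_T\le|T|$. With $T=[N]$, (7) gives $Ew^2\le W^2+N\le2W^2$. The Paley–Zygmund inequality then gives $\pi(w\ge W/2)\ge1/8$.

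Let $Q$ be the distribution of $f$ given $w\ge W/2$. Let $\mu_f$ put mass $|z_i(f)|/w(f)$ on $(i,f_i)$. Given $Q'$, the joint distribution $\pi'(\sigma,f)=Q'(f)\pi(\sigma\mid f)$ satisfies $\mathrm{KL}(\pi'\|\pi)\le\mathrm{KL}(Q'\|Q)+\log8$. Also $\log E_\pi e^{\lambda|\langle\sigma,a\rangle|}\le\log2+\lambda^2N/2$, and $\log16<3$. Changing measure and optimizing over $\lambda$ gives

$$E_{\pi'}Z_T\le\sqrt{u|T|}\,[1+\varepsilon(Q')],\qquad E_{\pi'}|\langle\sigma,a\rangle|\le\sqrt{uN}\,\varepsilon(Q').$$

On the support of $Q'$ we have $w\ge\sqrt{uN}/2$. The first bound and (7) therefore give (5). The second gives $E[\tau a_J]=E_{Q'}[\langle z,a\rangle/w]\le2\varepsilon(Q')$, which is (6). ■

Now draw $f$ from $Q$ and, given $f$, draw signed points $\ell_1,\ell_2,\dots$ independently from $\mu_f$. Define

$$e_r=\log(2N)-\mathrm{Ent}(\ell_{r+1}\mid\ell_1,\dots,\ell_r).$$

By exchangeability, $0\le e_0\le e_1\le\dots\le\log(2N)$.

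**Lemma 2** *Suppose that (4) holds and that $F$ has dimension at most $d$, where $d\ge1$. Then (a) $e_r\le20$ for $1\le r\le u$; (b) $e_{2r}-e_r\ge0.18$ for $10d\le r\le u/4600$.*

**Proof** For any $r\ge1$, let $M=(\ell_1,\dots,\ell_r)$, $M'=(\ell_{r+1},\dots,\ell_{2r})$ and $\ell=\ell_{2r+1}$. Let $\nu_M$ be the conditional distribution of $\ell$ given $M$. By the chain rule,

$$I(M;M')\le r\log(2N)-\mathrm{Ent}(M'\mid M)=\sum_{j=r}^{2r-1}e_j\le re_{2r}.$$

Draw $\tilde f$ from the conditional distribution of $f$ given $M'$, independently of everything else given $M'$. Then draw $\tilde\ell$ from $\mu_{\tilde f}$. Given $(M,M')$, the point $\tilde\ell$ has distribution $\nu_{M'}$. Hence

$$\mathrm{KL}\big(\operatorname{law}(M,M',\ell)\,\big\|\,\operatorname{law}(M,M',\tilde\ell)\big)=\mathrm{Ent}(\ell\mid M')-\mathrm{Ent}(\ell\mid M,M')=e_{2r}-e_r.\tag{8}$$

Let $Q_M$ be the conditional distribution of $\tilde f$ given $M$. The marginal distribution of $\tilde f$ is $Q$, so data processing gives $E\,\mathrm{KL}(Q_M\|Q)=I(\tilde f;M)\le I(M';M)$. By Jensen's inequality,

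$$E\,\varepsilon(Q_M)\le\varepsilon_r:=\{2(re_{2r}+3)/u\}^{1/2}.$$

Conditionally on $M$, Lemma 1 applies to $\tilde\ell$ with $Q'=Q_M$, and $T$ and $a$ may depend on $M$.

Part (a). Let $\xi=2N\nu_M$, so that $E\log\xi(\ell)=e_r$. At most $2N/t$ signed points have $\xi>t$. Applying (5) to the set of their coordinates gives $P(\xi(\tilde\ell)>t)\le Bt^{-1/2}$, where $B=2^{3/2}(1+\varepsilon_r)$. Therefore

$$E\,\xi(\tilde\ell)^{1/4}\le\int_0^\infty\min\{1,Bs^{-2}\}\,ds=2\sqrt B .$$

Change measure with $\varphi=\frac14\log\xi$ and use (8). For every $r\ge1$ this yields

$$\tfrac54e_r\le e_{2r}+\tfrac74\log2+\tfrac12\log(1+\varepsilon_r).\tag{9}$$

Fix $r\le u$ and put $x_j=e_{2^jr}$ for $j\ge 0$. Then $1+\varepsilon_{2^jr}\le2\{2^{j+1}(x_{j+1}+3)\}^{1/2}$. Insert this in (9), applied at $2^jr$, and use $\log(x+3)\le\log3+x/3$. We obtain

$$\tfrac54x_j\le\tfrac{13}{12}x_{j+1}+2.01+0.174j,\qquad\text{so}\qquad x_j\le\tfrac{13}{15}x_{j+1}+1.61+0.14j .$$

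The sequence $x_j$ is bounded by $\log(2N)$. Iterating therefore gives

$$e_r=x_0\le\sum_{j\ge0}\left(\tfrac{13}{15}\right)^j(1.61+0.14j)=18.9<20 .$$

Part (b). We construct a prediction $a(M)\in\{-1,1\}^N$. For each set $T$ of coordinates, the restrictions of members of $F$ to $T$ that contain no zeros have VC dimension at most $d$. Fix an orientation of their graph with out-degrees at most $d$.

If coordinate $i$ appears in $M$, let $a_i(M)$ be its sign there. Otherwise let $T$ consist of $i$ and the coordinates in $M$, and consider the zero-free restrictions to $T$ that agree with $M$. If there are two, they form an edge, and we predict according to its head. If there is one, we follow it. If there is none, we predict 1.

Given $f$ and $r+1$ signed points drawn from $\mu_f$, each leave-one-out error corresponds to a distinct edge leaving the restriction of $f$. There are at most $d$ such errors. By exchangeability, $a(M)$ predicts the sign of $\ell$ correctly with probability at least $1-d/(r+1)\ge0.9$.

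Since $2r\le u$, part (a) gives $\varepsilon_r^2\le46r/u\le0.01$. By (6), $a(M)$ predicts the sign of $\tilde\ell$ correctly with probability at most $0.6$. The two laws in (8) are thus at total variation distance at least $0.3$. Pinsker's inequality gives $e_{2r}-e_r\ge2(0.3)^2=0.18$. ■

**Proof (Proposition 3)** If $d=0$, no coordinate takes both signs. One vector then completes every $f$, and the width is zero.

Let $d\ge1$ and let $u$ be the maximum of $W(T)^2/|T|$ over nonempty $T$. It suffices to show that $u\le2^{128}d$. Suppose not. Restrict $F$ to a maximizing set and relabel it as $[N]$. The dimension does not increase, and (4) holds. The values $r=10d\cdot2^j$, $j=0,\dots,111$, all satisfy $r\le u/4600$. Summing Lemma 2(b) over them gives

$$e_{10d\cdot2^{112}}\ge112\times0.18>20 .$$

Since $10d\cdot2^{112}\le u$, this contradicts Lemma 2(a). ■

**Proof (Proposition 4)** The estimator uses at most the first $2m-1$ observations. Let $(Y_{2m},X_{2m})$ now denote the independent case to be decided. Put $V_i=b(X_i)[Y_i-c(X_i)]$, so that $|V_i|\le1$. The function $\hat g$ is unchanged when the last $m$ observations are permuted. Hence

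$$mE\,S(\hat a)=E\sum_{i>m}V_i\hat g(X_i)\ \ge\ E\max_{g\in G}\sum_{i\le m}V_ig(X_i)-E\max_{g\in G}\sum_{i\le m}[V_ig(X_i)-V_{m+i}g(X_{m+i})].\tag{10}$$

Exchanging observations $i$ and $m+i$ changes neither $G$ nor the joint distribution. We may therefore multiply the $i$th bracket by a fair sign $\sigma_i$. Split the maximum into its two halves and apply contraction to each, with multipliers $V_i$ on one half of the pool and zero on the other. By Proposition 3, the last expectation in (10) is at most $2K\sqrt{2mD(\gamma)}$. Since $m\ge n/2$, this is at most $4Km\sqrt{D(\gamma)/n}$.

For the first term, fix $q\in\mathcal P$ and $h\in\mathcal H$, and let $g$ be the completion of $f^{q,h}$. At each point of the pool, either $g=h$ or $h(q-c)<\gamma$. Since $0\le1-hg\le2$,

$$(q-c)(h-g)=h(q-c)(1-hg)\le2\gamma .$$

It follows that $b(p-c)(h-g)\le2\gamma+2|p-q|$. As $g$ depends only on the covariates,

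$$E\,V_ig(X_i)\ge S(h)-2\gamma-2E|p(X)-q(X)| .$$

Substitute in (10) and optimize over $h$ and $q$. ■

**Lemma 3** *Condition 2 holds if $\mathcal P$ is convex, or if $\mathcal P=\{\Lambda(\theta):\theta\in\Theta\}$ with $\Theta$ a convex class of real functions and $\Lambda:\mathbb R\to[0,1]$ continuous and nondecreasing.*

**Proof** The first case is the second with $\Lambda$ equal to truncation to $[0,1]$. Suppose that $\mathcal P$ crosses $c$ at $x_1,\dots,x_d$ with margin $\gamma$. Let $s_i^+$ be the smallest solution of $\Lambda(s)=c(x_i)+\gamma$, and $s_i^-$ the largest solution of $\Lambda(s)=c(x_i)-\gamma$. For each $\tau$, some $\theta_\tau\in\Theta$ has $\theta_\tau(x_i)\ge s_i^+$ when $\tau_i=1$ and $\theta_\tau(x_i)\le s_i^-$ when $\tau_i=-1$.

Consider any linear functional on $\mathbb R^d$, and let $\tau$ be the signs of its coefficients. Its value at $(\theta_\tau(x_i))_i$ is at least its maximum over the box $\prod_i[s_i^-,s_i^+]$. The convex hull of these $2^d$ vectors therefore contains the box. The vertices of the box give equality in (1). ■

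**Lemma 4** *Assume Conditions 1 and 2. Suppose that $\mathcal P$ crosses $c$ with margin $\gamma$ at $d\ge1$ points on which $\mathcal H$ takes all patterns. Let $0<v\le1$ satisfy $nv\gamma^2\le d$. Give each point mass $v/d$. If $v<1$, put the remaining mass on a point where all members of $\mathcal P$ agree, and let $\mathcal H$ consist of all rules. Then every estimator has regret at least $\kappa^2v\gamma/12$ under some $p\in\mathcal P$ with $|p-c|=\kappa\gamma/6$ at the $d$ points.*

**Proof** This is Assouad's argument. Put $t=\kappa\gamma/6\le\kappa/2$. The model also crosses with margin $t$, so there are $p_\tau\in\mathcal P$ with $p_\tau(x_i)=c(x_i)+t\tau_i$. These values lie in $[\kappa/2,1-\kappa/2]$. If $\tau$ and $\tau'$ differ in one coordinate, the relative entropy between the two sample distributions is at most $n(v/d)\,16t^2/\kappa\le1/2$. Their total variation distance is thus at most $1/2$. Hence the average over $\tau$ of $E_\tau[\tau_i\hat a(x_i)]$ is at most $1/2$ for each $i$. Regret under $p_\tau$ is at least

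$$\sum_{i=1}^d\frac vd\,\kappa t\,\{1-E_\tau[\tau_i\hat a(x_i)]\},$$

and the average of this over $\tau$ is at least $\kappa vt/2$. ■

**Proof (Proposition 1)** Part (a): If $\gamma>\rho_n$, then $D(\gamma)\le n\gamma^2$. Proposition 4 gives $R_n\le(2+4K)\gamma$. Let $\gamma\downarrow\rho_n$. Part (b): If $0<\gamma<\rho_n$, then $D(\gamma)>n\gamma^2$. Apply Lemma 4 with $v=1$ and let $\gamma\uparrow\rho_n$. ■

**Lemma 5** *Let $C\subset\mathbb R^r$ be convex. If $C-C$ crosses zero on all $r$ coordinates with margin $16\gamma$, then $C$ crosses some vector on at least $r/8$ coordinates with margin $\gamma$.*

**Proof** We may replace $C$ by the convex hull of the finitely many points involved. As in Lemma 3, $C-C$ contains $[-16\gamma,16\gamma]^r$, so $C$ has positive volume. Let $B=[-8\gamma,8\gamma]^r$.

We use an argument of Rogers and Shephard (1957). If $z\in B$, write $2z=q-q'$ with $q,q'\in C$. Then $C\cap(C+z)\supset(C+q)/2$, which has volume $2^{-r}\operatorname{vol}C$. Integrating over $z\in B$ gives

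$$\int_C\operatorname{vol}\big(C\cap(x-B)\big)\,dx\ge2^{-r}\operatorname{vol}(C)\operatorname{vol}(B).$$

So $C$ fills at least a fraction $2^{-r}$ of some cube of side $16\gamma$.

Divide each side of this cube into eight intervals of length $2\gamma$. At least $4^r$ of the resulting cells meet $C$. At least $2^r$ of these have the same vector of index parities. They can be regarded as words of length $r$ in four letters, where distinct letters in a coordinate stand for intervals at least $2\gamma$ apart.

Let $s$ be the largest number of coordinates on which these words contain a product of two-letter sets. By Haussler and Long (1995), the number of words is at most $\sum_{j\le s}\binom rj6^j$. If $s<r/8$, this is at most

$$48^{r/8}\sum_j\binom rj8^{-j}=\left(\tfrac98\cdot48^{1/8}\right)^r<2^r,$$

a contradiction. On the $s\ge r/8$ coordinates, $C$ crosses with margin $\gamma$ the vector of midpoints of the gaps between the paired intervals. ■

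**Proof (Proposition 2)** If $0<\gamma<\rho_n^*$, some cutoff has $D(\gamma)>n\gamma^2$. It can be taken to have values in $[\kappa,1-\kappa]$, since it does so at any crossing point. Lemmas 3 and 4 give the first inequality. The second holds because the rule $\operatorname{sign}(\hat p-c)$ has regret at most $2\int|\hat p-p|\,dP_X$.

For the third we use a minimum distance estimator in the manner of Yatracos (1985). Fix $\gamma\in(\rho_n^*,1)$ and let $d=D^*(\gamma)\le n\gamma^2$. On $X_1,\dots,X_n$ consider the patterns

$$\operatorname{sign}(q-q')\,1\{|q-q'|\ge16\gamma\},\qquad q,q'\in\mathcal P .$$

By Lemma 5 their dimension is at most $8d$. They therefore have a completion $G$ of width at most $K\sqrt{8dn}\le3Kn\gamma$. Replacing $g^f$ by $(g^f-g^{-f})/2$, we may assume $G=-G$.

Let $\Delta(q)=\max_{g\in G}n^{-1}\sum_i[Y_i-q(X_i)]g_i$. Choose $\hat p\in\mathcal P$ with $\Delta(\hat p)\le\inf_q\Delta(q)+\gamma$. Testing $\hat p-p$ against the completion of its own pattern gives

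$$\frac1n\sum_i|\hat p(X_i)-p(X_i)|\le32\gamma+\Delta(\hat p)+\Delta(p)\le33\gamma+2\Delta(p).$$

Symmetrization with an independent copy of the outcomes, followed by contraction, gives $E\Delta(p)\le3K\gamma$.

It remains to pass from the sample to $P_X$. By symmetrization and contraction,

$$E\sup_{q\in\mathcal P}\Big\{\int|q-p|\,dP_X-\frac1n\sum_i|q(X_i)-p(X_i)|\Big\}\le\frac2nE\sup_{q\in\mathcal P}\sum_i\sigma_iq(X_i).$$

The right side could be bounded using Mendelson and Vershynin (2003), but Proposition 3 also suffices. For $j=1,\dots,\lfloor1/\gamma\rfloor$, the patterns $\operatorname{sign}(q-j\gamma)1\{|q-j\gamma|\ge\gamma\}$ have dimension at most $d$. Let $g^{q,j}$ be their optimal completions. Then $q(X_i)$ is within $2\gamma$ of $\gamma\sum_j(1+g_i^{q,j})/2$. The right side is thus at most $4\gamma+K\sqrt{d/n}\le(4+K)\gamma$. Altogether $L_n\le(37+7K)\gamma\le8K\gamma$. Let $\gamma\downarrow\rho_n^*$.

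Finally, suppose that $\mathcal P$ is symmetric about $c$ and that functions $q_\tau\in\mathcal P$ cross some cutoff with margin $\gamma$. The functions $c+(q_\tau-q_{-\tau})/2$ belong to $\mathcal P$ and cross $c$ at the same points with margin $\gamma$. Hence $D=D^*$. ■

The next lemma is due to Alon et al. (2021). We include the argument to fix the constant.

**Lemma 6** *If $F\subset\{-1,0,1\}^N$ has dimension at most $d$, it has a completion with values in $\{-1,1\}$ whose set $G$ of distinct vectors satisfies $\log|G|\le2d\log^2(N+1)$.*

**Proof** For $F'\subset F$, let $s(F')$ count the sets shattered by $F'$, including the empty set when $F'\neq\emptyset$. Let $F'_{i,\tau}=\{f\in F':f_i=\tau\}$. Then $s(F')\ge s(F'_{i,1})+s(F'_{i,-1})$, because $i$ can be added to any set shattered by both subfamilies.

To complete $f$, start with $F'=F$ and go through the coordinates in order. At $i$, propose the sign $\tau$ that maximizes $s(F'_{i,\tau})$, with a fixed rule for ties. Keep it unless $f_i=-\tau$. In that case correct it and replace $F'$ by $F'_{i,-\tau}$. Each correction at least halves $s(F')$, which starts at no more than $(N+1)^d$ and stays at least 1. The completed vector is determined by the positions of the at most $d\log_2(N+1)$ corrections. ■

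**Proof (Proposition 5)** Part (a): Fix $\gamma\in(\rho_{n,\alpha},1)$. Use the estimator of Section 3.1 with the completion of Lemma 6 on the distinct values in the pool. Then $\log|G|\le L:=2D(\gamma)\log^2(n+2)$. Keep the notation of the proof of Proposition 4, and let subscript $i$ denote evaluation at $X_i$. Put $a^*=\operatorname{sign}(p-c)$, $\delta=P(|p-c|<\gamma)$ and

$$\psi_i(g)=b_i\max\{|p_i-c_i|,\gamma\}\,1\{g_i\ne a_i^*\}\in[0,1].$$

By exchangeability, regret is at most $(2/m)E\sum_{i>m}\psi_i(\hat g)$.

We twice use the fact that $E\max_{g\in G} U_g\le L/\lambda$ whenever $Ee^{\lambda U_g}\le1$ for every $g$. First, exchange the observations within each pair $(i,m+i)$ at random. The term $\psi_{m+i}-2\psi_i$ becomes $\frac32\sigma_i(\psi_{m+i}-\psi_i)-\frac12(\psi_{m+i}+\psi_i)$. Its exponential moment at $\lambda=4/9$ is at most one. Hence

$$E\sum_{i>m}\psi_i(\hat g)\le2E\sum_{i\le m}\psi_i(\hat g)+9L/4 .$$

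Second, condition on the covariates. Hoeffding's lemma with $\lambda=2\gamma$ gives

$$E\max_{g\in G}\sum_{i\le m}\{b_i(Y_i-p_i)(g_i-a_i^*)-\psi_i(g)\}\le L/(2\gamma).$$

For each $i$ and $g$,

$$V_i(g_i-a_i^*)\le b_i(Y_i-p_i)(g_i-a_i^*)-2\psi_i(g)+2\gamma\,1\{|p_i-c_i|<\gamma\}.$$

The completion of $f^{p,a^*}$ differs from $a^*$ only where $|p-c|<\gamma$. Since $\hat g$ maximizes sample utility, $E\sum_{i\le m}V_i(\hat g_i-a_i^*)\ge-2m\gamma\delta$. Combining the last three facts gives $E\sum_{i\le m}\psi_i(\hat g)\le L/(2\gamma)+4m\gamma\delta$.

Regret is therefore at most $16\gamma\delta+13L/(n\gamma)$. Now use $\delta\le A\gamma^\alpha$ and $D(\gamma)\le n\gamma^{2+\alpha}$, and let $\gamma\downarrow\rho_{n,\alpha}$.

Part (b): Let $0<\gamma<\rho_{n,\alpha}$ and $v=(\gamma/6)^\alpha$. Then $nv\gamma^2<D(\gamma)$. Apply Lemma 4 with the remaining mass at $x_0$. Under the resulting distributions, $|p(X)-c(X)|$ equals $\kappa\gamma/6$ with probability $v\le A(\kappa\gamma/6)^\alpha$, and is at least $\kappa$ otherwise. Since $A\kappa^\alpha\ge1$, (3) holds. Hence $R_n(\alpha,A)\ge\kappa^26^{-\alpha}\gamma^{1+\alpha}/12$. Let $\gamma\uparrow\rho_{n,\alpha}$. ■

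## References

[1] Alon, N., S. Hanneke, R. Holzman and S. Moran (2021), A Theory of PAC Learnability of Partial Concept Classes, arXiv:2107.08444.

[2] Alon, N., S. Hanneke, S. Moran and T. Waknine (2026), Uniform Convergence at Optimal Rate and Scale, arXiv:2610.24336.

[3] Audibert, J.-Y. and A.B. Tsybakov (2007), Fast Learning Rates for Plug-in Classifiers, Annals of Statistics, 35, 608-633.

[4] Bartlett, P.L. and P.M. Long (1998), Prediction, Learning, Uniform Convergence, and Scale-Sensitive Dimensions, Journal of Computer and System Sciences, 56, 174-190.

[5] Devroye, L. and G. Lugosi (1995), Lower Bounds in Pattern Recognition and Learning, Pattern Recognition, 28, 1011-1018.

[6] Elliott, G. and R.P. Lieli (2013), Predicting Binary Outcomes, Journal of Econometrics, 174, 15-26. Working paper version, June 2010.

[7] Haussler, D., N. Littlestone and M.K. Warmuth (1994), Predicting {0,1}-Functions on Randomly Drawn Points, Information and Computation, 115, 248-292.

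[8] Haussler, D. and P.M. Long (1995), A Generalization of Sauer's Lemma, Journal of Combinatorial Theory, Series A, 71, 219-240.

[9] Hu, L. and C. Peale (2023), Comparative Learning: A Sample Complexity Theory for Two Hypothesis Classes, Innovations in Theoretical Computer Science; arXiv:2211.09101.

[10] Kearns, M.J. and R.E. Schapire (1994), Efficient Distribution-Free Learning of Probabilistic Concepts, Journal of Computer and System Sciences, 48, 464-497.

[11] Kitagawa, T. and A. Tetenov (2018), Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice, Econometrica, 86, 591-616.

[12] Manski, C.F. (1985), Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator, Journal of Econometrics, 27, 313-333.

[13] Massart, P. and É. Nédélec (2006), Risk Bounds for Statistical Learning, Annals of Statistics, 34, 2326-2366.

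[14] Mendelson, S. and R. Vershynin (2003), Entropy and the Combinatorial Dimension, Inventiones Mathematicae, 152, 37-55.

[15] Rogers, C.A. and G.C. Shephard (1957), The Difference Body of a Convex Body, Archiv der Mathematik, 8, 220-233.

[16] Shalev-Shwartz, S. and S. Ben-David (2014), Understanding Machine Learning, Cambridge University Press.

[17] Su, J.-H. (2021), Model Selection in Utility-Maximizing Binary Prediction, Journal of Econometrics, 223, 96-124.

[18] Yang, Y. (1999), Minimax Nonparametric Classification, Part I: Rates of Convergence, IEEE Transactions on Information Theory, 45, 2271-2284.

[19] Yatracos, Y.G. (1985), Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy, Annals of Statistics, 13, 768-774.

[20] Zou, L.-Y. (2026), The Optimal Sample Complexity of Agnostic PAC Learning for Partial Concept Classes, arXiv:2611.27946.
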